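# A SHORT PROOF OF THE ENTROPY CONCENTRATION THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Among all long sequences of trials whose frequencies obey given linear constraints, we expect most to have nearly the greatest entropy that the constraints allow. Jaynes (1979) made this quantitative. With $N$ trials, $n$ possible results and $m$ constraints, his concentration theorem says that $2N$ times the entropy deficit is asymptotically Chi-squared with $n-m-1$ degrees of freedom. It is tacitly assumed that the frequencies which can actually occur span that many dimensions.

His derivation, modeled on Pearson (1900) and followed more recently by Loukas and Chung (2022), makes three replacements. The multinomial coefficient becomes $e^{NH}$, the entropy $H$ becomes a quadratic, and the sum over frequencies becomes an integral. The errors are not controlled, and they are not uniformly small: the prefactor in Stirling's approximation is singular where a frequency vanishes, and the quadratic is accurate only near the maximum.

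The usual rigorous treatment therefore separates a central window from the tails. Inside the window one uses Stirling's formula and a Taylor expansion, each with a remainder, and then a Riemann sum. The tails need an estimate of their own. Gaussian limits for constrained counts, from which the theorem follows in the regular case on expanding the entropy, are the closest rigorous results known to us. One is in Chapter 1 of Haberman (1974), as described by Hartigan, Pollard and Tatikonda (2011). Another is Theorem 4 of Takayama, Kuriki and Takemura (2015), who work with such a window. See also Shah (2023).

We give a complete proof that needs no Stirling formula, no Taylor expansion, no division into center and tails, and no central limit theorem. The entropy deficit and the logarithm of the multiplicity are written *exactly* as integrals which differ only in that one variable is rounded up. The inequality $1-1/u\le\log u\le u-1$ traps both at once, over the whole range of frequencies, and dominated convergence finishes the argument.

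The proof applies to any fixed system of real linear constraints that some sequence of trials satisfies exactly. It gives Jaynes's conclusion whenever his tacit assumption holds, and shows that the conclusion is false otherwise.

The ingredients have familiar ancestors. Comparing $\log r!$ with $\int\log t\,dt$ is the customary first step toward Stirling's formula. Measuring binomial terms against the central one is a device found in Feller (1968, Ch. VII) and Pitman (1993, §2.3). Rescaling followed by dominated convergence is used by Patin (1989) for the Gamma integral, and spreading a lattice distribution into a step density is standard. The identification of the entropy deficit with a relative entropy is also well known (Csiszár, 1975), and the final Gaussian integral over a subspace is that of Pearson (1900) and Fisher (1922). Our contribution is to let one elementary estimate do all the work before that integral.

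## 2. ENTROPY CONCENTRATION THEOREM

Fix $n$. An *outcome* is a sequence of $N$ results from $\{1,\dots,n\}$. If result $i$ appears $x_i$ times, the outcome has *count vector* $x$, frequencies $f=x/N$, and entropy

$$H(f)=-\sum_{i=1}^n f_i\log f_i ,\qquad 0\log 0=0. \tag{1}$$

Let $C_N$ be the class of outcomes for which

$$\sum_{i=1}^n A_{ji}f_i=D_j ,\qquad 1\le j\le m. \tag{2}$$

Here $A_{ji}$ and $D_j$ are fixed real numbers, and the rows of $A$, together with $(1,\dots,1)$, are linearly independent. Put $k=n-m-1$, and let $H_{\max}$ be the greatest entropy of a probability distribution satisfying (2).

Call $N$ *admissible* if $C_N$ is not empty. We suppose that some $N$ is admissible, since otherwise there is nothing to count. Its multiples are then admissible too, and all limits are taken through admissible values. A distribution "over $C_N$" gives each outcome in $C_N$ the same weight.

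Call $f$ *attainable* if it comes from an outcome in some $C_N$; equivalently, if it is a probability distribution with rational entries satisfying (2). Let $L$ be the smallest affine space containing all attainable $f$, let $d$ be its dimension, and let $H^*$ be the greatest entropy of a probability distribution in $L$.

Every point of $L$ satisfies (2) and $\sum f_i=1$, so $d\le k$. If $d=k$, we call the constraints *nondegenerate*. In that case $L$ is the whole solution space and $H^*=H_{\max}$. This is what one presupposes in replacing the count of outcomes by a $k$-dimensional integral.

**Concentration Theorem.** *As $N\to\infty$ through admissible values, the distribution of $2N(H^*-H)$ over $C_N$ tends to Chi-squared with $d$ degrees of freedom. In particular, if the constraints are nondegenerate and $c>0$ is fixed, the fraction of outcomes in $C_N$ with*

$$H_{\max}-\Delta H\le H\le H_{\max},\qquad 2N\,\Delta H=c, \tag{3}$$

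*tends to $\Pr(\chi^2_k\le c)$, where $k=n-m-1$.*

Here $\chi^2_d$ denotes the sum of the squares of $d$ independent standard normal variables, with $\chi_0^2=0$. The proof is given in the Appendix.

The second assertion is Jaynes's theorem, and its hypothesis cannot be weakened. For if $d<k$, the first assertion shows that

$$2N(H_{\max}-H)=2N(H_{\max}-H^*)+2N(H^*-H)$$

either tends to infinity or tends in distribution to $\chi^2_d$. In neither case is the limit $\chi^2_k$.

## 3. EXAMPLES: COUNTING DEGREES OF FREEDOM

In ordinary problems of frequency estimation, nondegeneracy is automatic. Suppose that $A$ is rational and that some strictly positive distribution satisfies (2). The latter is true whenever the method of Lagrange multipliers yields a solution

$$p_i=Z^{-1}\exp\Big(-\sum_j\lambda_jA_{ji}\Big). \tag{4}$$

Since some $N$ is admissible, the $D_j$ are rational as well. Rational points are therefore dense in the $k$-dimensional solution space, and all those close to the positive solution are attainable. Hence $d=k$.

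Take Jaynes's die, whose tosses average $4.5$ spots. The admissible $N$ are the even ones, and $d=k=4$. Since $\Pr(\chi_4^2\le 9.488)\approx0.95$, in the limit about 95 percent of the outcomes have entropy within $4.744/N$ of the maximum.

Degeneracy can come from the boundary. If the average is $6$, every toss shows a six, and $d=0$. It can also come from arithmetic. Impose on the die only the constraint

$$f_1+\sqrt2\,f_2=(1+\sqrt2)/6. \tag{5}$$

The uniform distribution satisfies this, so $H^*=H_{\max}=\log 6$, and $k=4$. But rational frequencies satisfy (5) only if $f_1=f_2=1/6$. Thus $d=3$, and the limit is $\chi_3^2$.

## 4. HYPOTHESIS TESTING: DATA THAT VARY WITH N

In a significance test the $D_j$ are computed from the observations, and so they change with $N$. The same proof covers this case.

*Let $A$ be fixed and rational, with the independence assumed in Section 2. Let the data depend on $N$ in such a way that $C_N$ is not empty and the maximum-entropy distribution $p^{(N)}$ tends to a strictly positive $p$. Then the distribution of $2N[H(p^{(N)})-H]$ over $C_N$ tends to that of $\chi_k^2$.*

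Indeed, take $V=\{v: Av=0,\ \sum v_i=0\}$ and $\mu=Np^{(N)}$. For large $N$ these have properties (i)–(iii) of the Appendix, which are all that the rest of the proof uses.

Now let the trials be independent, with probabilities $p$ of the form (4). Outcomes with the same data have the same probability, so conditioning on the data gives equal weight to all outcomes in $C_N$. Almost surely $f\to p$. Any limit point of $p^{(N)}$ then has the same constraint values as $p$ and, because $H(p^{(N)})\ge H(f)$, at least the same entropy. But $p$ is the unique entropy maximizer for its own constraint values. Hence $p^{(N)}\to p$ almost surely.

The Chi-squared limit therefore holds conditionally on the data and, on averaging, unconditionally. The latter statement is the theorem of Wilks (1938) for these models. It is the limit used in Jaynes's analysis of Wolf's white die, where two rational constraints leave $k=3$, and his value $2N\Delta H=9.38$ corresponds to a tail area of about $0.025$.

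## 5. CONCLUSION

The entropy is built from $\int\log t\,dt$ and the multiplicity from $\int\log\lceil t\rceil\,dt$. Because the same bounds hold for both, one quadratic form describes both the weight of a frequency vector and its entropy deficit. That is why only the dimension survives in the limit.

Like Jaynes's statement, ours concerns the limit for fixed $n$. Explicit concentration bounds for finite $N$, with tolerances in the constraints, are given by Oikonomou and Grünwald (2016).

## APPENDIX

If $d=0$, only one $f$ is attainable and there is nothing to prove. Let $d\ge1$.

Discard any result that occurs in no outcome of any $C_N$; this changes no entropy and no count of outcomes. By averaging attainable vectors we then find a strictly positive distribution $q$ in $L$. The distribution $p\in L$ with $H(p)=H^*$ is also strictly positive. Otherwise, for small $\varepsilon>0$, we would have

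$$H\big((1-\varepsilon)p+\varepsilon q\big)-H(p)=\Big(\sum_{i:\,p_i=0}q_i\Big)\,\varepsilon\log\frac1\varepsilon+O(\varepsilon)>0 .$$

Put $V=L-p$ and $\mu=Np$. From here on we use only three facts.

**(i)** $V$ is a fixed $d$-dimensional space spanned by rational vectors. The count vectors of $C_N$ are exactly the nonnegative integer points of $\mu+V$, and there is at least one.

**(ii)** $\mu/N$ is a strictly positive distribution, and it tends to the strictly positive distribution $p$.

**(iii)** For every $v\in V$ we have $\sum v_i=0$ and $\sum v_i\log\mu_i=0$.

The first two follow from the definitions. The third expresses normalization and the vanishing of the derivative of $H$ along $V$ at its maximum.

**Two exact formulas.** A count vector $x$ belongs to $W(x)=N!/(x_1!\cdots x_n!)$ outcomes. Write $\lceil t\rceil$ for the least integer not less than $t$. For every integer $r\ge0$,

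$$r\log r-r=\int_0^r\log t\,dt,\qquad \log r!=\int_0^r\log\lceil t\rceil\,dt. \tag{A1}$$

For a count vector $x$ of $C_N$, define

$$T(x)=\sum_i\int_{\mu_i}^{x_i}\log\frac{t}{\mu_i}\,dt,\qquad 
U(x)=\sum_i\int_{\mu_i}^{x_i}\log\frac{\lceil t\rceil}{\mu_i}\,dt. \tag{A2}$$

In each sum the denominators contribute $-\sum(x_i-\mu_i)\log\mu_i$, which is zero by (iii). Since $\sum x_i=\sum\mu_i=N$, evaluating the integrals gives

$$T(x)=N\big[H(\mu/N)-H(x/N)\big],\qquad W(x)=\gamma_N\,e^{-U(x)}, \tag{A3}$$

where $\gamma_N>0$ does not depend on $x$. Thus we seek the distribution of $2T$ under the weights $e^{-U}$.

**One estimate.** For $a,t>0$, the inequality $1-1/u\le\log u\le u-1$ gives

$$\frac{t-a}{t}\;\le\;\log\frac ta\;\le\;\log\frac{\lceil t\rceil}{a}\;\le\;\frac{t-a+1}{a}. \tag{A4}$$

Let $I$ be the integral from $a$ to $b\ge0$ of either logarithm. For $t$ between $a$ and $b>0$, the leftmost term is at least $(t-a)/b$. Integrating, and reversing the inequalities when $b<a$, we obtain

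$$\frac{(b-a)^2}{2\max(a,b)}-\frac{|b-a|}{a}\;\le\; I\;\le\;\frac{(b-a)^2}{2\min(a,b)}+\frac{|b-a|}{a}. \tag{A5}$$

For $b=0$ the upper bound is read as $+\infty$, and the lower bound still follows from the last inequality in (A4).

Apply this with $a=\mu_i$ and $b=x_i$. If $(x-\mu)/\sqrt N\to y$, then $x_i/N$ and $\mu_i/N$ both tend to $p_i$, so both bounds tend to $y_i^2/(2p_i)$. Hence

$$2T(x)\to Q(y)\quad\text{and}\quad 2U(x)\to Q(y),\qquad\text{where } Q(y)=\sum_i \frac{y_i^2}{p_i}. \tag{A6}$$

Moreover, $x_i$ and $\mu_i$ always lie in $[0,N]$. So for *every* count vector of $C_N$ the lower bound gives

$$U(x)\ge\frac{|x-\mu|^2}{2N}-K, \tag{A7}$$

where $|\cdot|$ is Euclidean length and $K=\sup_N\sum_i N/\mu_i$ is finite by (ii).

**The limit.** By (i), the integer points of $V$ form a lattice of rank $d$, and those of $\mu+V$ form a translate of it. Let $P$ be the half-open parallelepiped spanned by a basis of this lattice, and let $B$ be its diameter. The cells $x+P$, one for each integer point $x$ of $\mu+V$, partition $\mu+V$. For $y\in V$, let $x_N(y)$ be the integer point whose cell contains $\mu+\sqrt N\,y$. Then

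$$\left|\frac{x_N(y)-\mu}{\sqrt N}-y\right|\le\frac{B}{\sqrt N}. \tag{A8}$$

Put $g_N(y)=e^{-U(x_N(y))}$ if $x_N(y)$ is nonnegative, and $g_N(y)=0$ otherwise. All cells have the same volume. By (A3), the fraction of outcomes in $C_N$ with $2T\le c$ is therefore exactly

$$F_N(c)=\frac{\int_V g_N(y)\,\mathbf 1\{2T(x_N(y))\le c\}\,dy}{\int_V g_N(y)\,dy}, \tag{A9}$$

the upper integrand being zero wherever $g_N$ is.

Fix $y$. By (A8) and (ii), $x_N(y)$ is positive for large $N$, and (A6) applies to it. So $g_N(y)\to e^{-Q(y)/2}$, and the indicator tends to $\mathbf 1\{Q(y)\le c\}$ except on the null set $Q(y)=c$.

Also, (A8) gives $|y|^2\le 2|x_N(y)-\mu|^2/N+2B^2$. With (A7) this yields, for all $N$ and $y$,

$$g_N(y)\le \exp\big(K+B^2/2-|y|^2/4\big).$$

The right side is integrable over $V$, so by dominated convergence

$$F_N(c)\longrightarrow\frac{\int_V e^{-Q(y)/2}\,\mathbf 1\{Q(y)\le c\}\,dy}{\int_V e^{-Q(y)/2}\,dy}. \tag{A10}$$

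Choose linear coordinates on $V$ in which the positive definite form $Q$ is $z_1^2+\dots+z_d^2$. The constant Jacobian cancels, and the right side of (A10) is, by definition, $\Pr(\chi_d^2\le c)$. This proves the theorem. ∎
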